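# A Short Proof of Logarithmic Convergence for Focused, Hyperbolic Random Heuristic Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose proved that the infinite population algorithm of random heuristic search converges in logarithmic time when its heuristic is focused, is well behaved, and has only hyperbolic fixed points. This paper gives a short, self-contained proof. It rests on Parseval's identity for one polynomial, and uses neither the stable manifold theorem nor a splitting into stable and unstable directions. The heuristic must still be focused with hyperbolic fixed points, but it need not be well behaved, and the initial population may have any Borel distribution.

**Keywords**

Genetic algorithm, random heuristic search, time to convergence, hyperbolic fixed point, Parseval's identity.

## 1. Introduction

The logarithmic convergence theorem of Vose (1996) says, roughly, that under suitable hypotheses each further digit of accuracy costs the infinite population algorithm a bounded number of generations, for most initial populations. The original proof first determines where most trajectories go. It shows that the fixed points are finite in number, and uses the stable manifold theorem to discard the basins of the unstable ones. It then makes a contraction estimate uniform on a compact set, with a norm adapted to each stable fixed point.

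It is not necessary to know where trajectories go. A trajectory that converges to a hyperbolic fixed point does so geometrically, whether or not the point is stable, and one computation shows this in all cases. Uniformity over most initial populations then follows from countable additivity.

The rest of this section gives the definitions and discusses earlier work. Section 2 contains the whole proof, and Section 3 comments on the hypotheses and on what else the proof yields.

### 1.1 Random Heuristic Search

A population of binary strings of length $\ell$ is described by the proportions in which the strings occur, that is, by a point of the simplex

$$\Lambda=\Big\{x\in\mathbb R^{2^\ell}: x_j\ge 0,\ \sum_j x_j=1\Big\}.$$

Random heuristic search is specified by a *heuristic* $\mathcal G:\Lambda\to\Lambda$. The successor of the population $p$ is formed by sampling independently from the distribution $\mathcal G(p)$. The *infinite population algorithm* omits the sampling and follows the trajectory $p,\mathcal G(p),\mathcal G^2(p),\ldots$

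The heuristic is *focused* if it is continuously differentiable and every trajectory converges. The limit

$$\omega(p)=\lim_{k\to\infty}\mathcal G^k(p)$$

is then a fixed point, by continuity. A fixed point $x$ is *hyperbolic* if the differential $d\mathcal G_x$ has no eigenvalue of modulus 1. The differential may be taken to act on $\mathbb R^{2^\ell}$ or on the subspace of vectors with coordinate sum zero. The proof is the same in either case, using orthonormal coordinates. Finally, $\mathcal G$ is *well behaved* if preimages of Lebesgue null subsets of $\Lambda$ are null.

### 1.2 Logarithmic Convergence

Following Vose (1996), fix a norm $\|\cdot\|$ in which $\Lambda$ has diameter less than 1. Any norm can be rescaled to have this property. The infinite population algorithm *converges in logarithmic time* if, for each probability density on $\Lambda$ and each $\varepsilon>0$, there is a set $A$ of probability at least $1-\varepsilon$ from which the trajectory comes within $\delta$ of its limit in $O(-\log\delta)$ generations. The bound must be uniform over starting points in $A$ and over $0<\delta<1$.

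It therefore suffices to find such a set $A$, together with an integer $N$, for which

$$p\in A,\quad 0<\delta<1,\quad k\ge\lfloor -N\log\delta\rfloor\quad\Longrightarrow\quad\|\mathcal G^k(p)-\omega(p)\|<\delta. \tag{1}$$

Vose's theorem asserts logarithmic convergence for every focused, well behaved heuristic whose fixed points are hyperbolic.

The ideas used below have a history. Geometric convergence to a hyperbolic fixed point (Proposition 2.2) is a classical fact. It belongs to stable manifold theory and to the Perron-type theorems for difference equations (Perron, 1929; Coffman, 1964; Pituk, 2002). Quoting those results would only move the work elsewhere, and their usual proofs decompose the space according to the spectrum and estimate the parts separately.

Absorbing a small nonlinearity by means of Parseval's identity is a device from feedback theory (Sandberg, 1964). The closest use of it that I know is by Kitzing, Picard, Siegmund, Trostorff, and Waurick (2018). They combine the $\mathcal Z$ transform, a resolvent bound on a circle, and a contraction in a sequence space to construct stable manifolds. The passage from square sums to geometric decay is in the spirit of Datko (1970), and the exhaustion in Proposition 2.1 is the one used to prove Egorov's theorem (Royden, 1968).

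The contribution here is the short argument assembled from these ideas. Since the trajectory is given, nothing has to be constructed, and it is enough to apply Parseval's identity to a finite segment of it. No result from the works just cited is assumed.

## 2. Demonstration

Say that a sequence of vectors $y_k$ *decays geometrically* if $\|y_k\|\le C\theta^k$ for all $k\ge0$, for some $C>0$ and $0<\theta<1$. Since all norms are equivalent, this does not depend on the norm. The first proposition reduces the theorem to a statement about one trajectory at a time.

**PROPOSITION 2.1:** *Let $\mathcal G$ be focused, and suppose that $\mathcal G^k(p)-\omega(p)$ decays geometrically for each $p\in\Lambda$, with constants that may depend on $p$. Then for every Borel probability measure $\mu$ on $\Lambda$ and every $\varepsilon>0$, there are a Borel set $A$ with $\mu(A)\ge1-\varepsilon$ and an integer $N$ for which (1) holds.*

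**PROOF:** For $N=1,2,\ldots$, let

$$A_N=\{p\in\Lambda:\ \|\mathcal G^k(p)-\omega(p)\|\le e^{-(k+1)/N}\ \text{ for all }k\ge0\}.$$

These sets increase with $N$, and they are Borel because $\omega$ is a pointwise limit of continuous maps.

For a given $p$, the numbers $\|\mathcal G^k(p)-\omega(p)\|^{1/(k+1)}$ are each less than 1, because the diameter of $\Lambda$ is less than 1. Their upper limit is less than 1 by geometric decay. Their supremum is therefore less than 1, so $p$ lies in some $A_N$.

Thus the $A_N$ exhaust $\Lambda$, and $\mu(A_N)\ge1-\varepsilon$ for some $N$. Take $A=A_N$. If $k\ge\lfloor-N\log\delta\rfloor$, then $k+1>-N\log\delta$, and so $e^{-(k+1)/N}<\delta$. This gives (1). □

The second proposition supplies the geometric decay. Write $|\cdot|$ for the Euclidean norm on complex vectors. For a polynomial with vector coefficients, *Parseval's identity* says that the mean of $|\sum_k a_kz^k|^2$ over the circle $|z|=1$ is $\sum_k|a_k|^2$. To see this, expand the square and note that $z^{j-k}$ has mean zero when $j\ne k$.

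**PROPOSITION 2.2:** *Let $D$ be a square matrix with no eigenvalue of modulus 1. If $y_k\to0$ and $y_{k+1}-Dy_k=o(|y_k|)$, then $y_k$ decays geometrically.*

**PROOF:** The continuous function $|(I-zD)v|^2$ has no zero on the compact set $|z|=|v|=1$, since at a zero $1/z$ would be an eigenvalue of $D$. Hence there is $c\in(0,1)$ such that

$$2c\,|v|^2\le|(I-zD)v|^2\qquad\text{for all complex vectors }v\text{ and all }|z|=1. \tag{2}$$

Choose $K$ so that $|y_{k+1}-Dy_k|^2\le c\,|y_k|^2$ for $k\ge K$. For $n>m\ge K$,

$$(I-zD)\sum_{k=m}^{n}y_kz^k\;=\;y_mz^m+\sum_{k=m}^{n-1}(y_{k+1}-Dy_k)\,z^{k+1}-Dy_n\,z^{n+1}.$$

Apply (2) to $v=\sum_{k=m}^n y_kz^k$ and average over the circle. Parseval's identity gives

$$2c\sum_{k=m}^{n}|y_k|^2\;\le\;|y_m|^2+c\sum_{k=m}^{n}|y_k|^2+|Dy_n|^2 .$$

Subtract the sum on the right from both sides and let $n\to\infty$. Since $Dy_n\to0$, the tail $T_m=\sum_{k\ge m}|y_k|^2$ is finite and satisfies

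$$c\,T_m\;\le\;|y_m|^2\;=\;T_m-T_{m+1}.$$

Thus $T_{m+1}\le(1-c)T_m$, and so $|y_m|^2\le T_m\le(1-c)^{m-K}T_K$ for all $m\ge K$. Enlarging the constant to cover the first $K$ terms gives geometric decay with $\theta=\sqrt{1-c}$. □

The two propositions combine to give the main result.

**THEOREM 2.1:** *Let $\mathcal G$ be focused, with all fixed points hyperbolic. For every Borel probability measure $\mu$ on $\Lambda$ and every $\varepsilon>0$, there are a Borel set $A$ with $\mu(A)\ge1-\varepsilon$ and an integer $N$ for which (1) holds. In particular, the infinite population algorithm converges in logarithmic time.*

**PROOF:** Given $p$, put $x=\omega(p)$, $D=d\mathcal G_x$, and $y_k=\mathcal G^k(p)-x$. Then $y_k\to0$, and by the definition of the differential,

$$y_{k+1}=\mathcal G(x+y_k)-\mathcal G(x)=Dy_k+o(|y_k|).$$

By Proposition 2.2, $y_k$ decays geometrically, so Proposition 2.1 applies. For the last assertion, let $\mu$ be the measure defined by the given density. □

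## 3. Conclusion

Theorem 2.1 contains the theorem of Vose (1996), with the same uniformity in $p$ and $\delta$. Its proof does not count the fixed points, distinguish stable from unstable ones, or compare neighboring trajectories. Hyperbolicity enters once, as the invertibility of $I-zD$ on the unit circle.

### 3.1 Hypotheses

The original proof needs $\mathcal G$ to be well behaved in order to show that the basins of unstable fixed points are null. That statement is not used here, and it can fail under the hypotheses of Theorem 2.1. Take $\ell=1$, identify $\Lambda$ with $[0,1]$, and let

$$\mathcal G(t)=\begin{cases}2t(1-2t)^2, & 0\le t\le 1/2,\\ 0, & 1/2\le t\le1.\end{cases}$$

This map is continuously differentiable, with derivative $2(1-2t)(1-6t)$ on $[0,1/2]$. Its maximum is $4/27$, so it sends $[0,1]$ into $[0,1/6]$, where it is increasing. Every trajectory is therefore monotone after one step, and converges.

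The fixed points are $0$ and $(2-\sqrt2)/4$, with derivatives $2$ and $3-2\sqrt2$, so Theorem 2.1 applies. Yet half of $\Lambda$ is mapped to the unstable fixed point $0$, and $\mathcal G$ is not well behaved.

Hyperbolicity, on the other hand, cannot simply be omitted. The heuristic $\mathcal G(t)=t-t^2$ is focused and well behaved. A trajectory starting in $(0,1)$ decreases to $0$ and satisfies $1/t_{k+1}=1/t_k+1/(1-t_k)$. Hence $t_k\sim1/k$, and the time to convergence is of order $1/\delta$.

### 3.2 Implications

Populations of a given finite size occupy a finite subset of $\Lambda$, to which every density assigns probability zero. A theorem about densities therefore makes no assertion about trajectories that start there. Theorem 2.1 covers these starting points, since $\mu$ may have atoms.

Under the hypotheses of Theorem 2.1, the proof also shows that $\mu$ and $\varepsilon$ need affect only an additive term in the time bound. The fixed points form a compact set on which $d\mathcal G_x$ is continuous, so a single $c$ satisfies (2) at all of them. With $\theta=\sqrt{1-c}$, the Borel sets

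$$\{p\in\Lambda:\ \|\mathcal G^k(p)-\omega(p)\|\le M\theta^k\ \text{ for all }k\ge0\}$$

increase to $\Lambda$ as $M\to\infty$, so one of them has measure at least $1-\varepsilon$. For $p$ in that set, $\|\mathcal G^k(p)-\omega(p)\|<\delta$ whenever

$$k>\frac{-\log\delta+\log M}{-\log\theta}.$$

The coefficient of $-\log\delta$ depends on $\mathcal G$ alone. The argument gives no estimate for $M$, which reflects the time spent before a trajectory settles near its limit. Like the original theorem, these conclusions concern the infinite population algorithm and do not control the sampling noise of a finite population.
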